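# Disjunction in Sticky and Shy Programs: Treewidth, Refinement, and the Decidability Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datalog$^{\exists,\vee}$ allows both disjunction and existential quantifiers in rule heads. Guardedness keeps query answering decidable in this language, but stickiness is known not to. We determine how much of the sticky, weakly-sticky and shy fragments survives disjunction. The *support* of a program consists of the instantiated heads of its disjunctive rules, together with the atoms that create their terms and subterms. A *refinement* of a program splits predicates and constants into copies, without making any further rule disjunctive. We prove that, for every weakly-sticky or shy program, conjunctive query answering over its refinements is decidable if and only if its support has finite treewidth. This condition is itself decidable. Hence each of the three fragments has a largest subclass that is closed under refinement and has decidable query answering. That subclass contains all disjunction-free programs of the fragment, so the instantiation as a whole need not be tree-like.

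**Keywords:** Datalog, Existential Rules, Disjunction, Decidability, Treewidth

## 1 Introduction

Rule languages for ontology-based query answering (QA) need existential quantifiers to describe unnamed individuals, and disjunction to describe alternatives. Alviano, Faber, Leone and Manna (2012) combined the two in Datalog$^{\exists,\vee}$ and proved that its guarded fragments are decidable. They left open the effect of disjunction on the other decidability paradigms: weak acyclicity, stickiness and shyness.

Weak acyclicity causes no difficulty, because it makes the instantiation finite. Sticky and shy programs, however, can form products of infinite sets. Morak (2021) showed that sticky rules with disjunction are undecidable, and concluded that a stronger condition is needed. In this paper we find the weakest such condition, among those preserved when predicates and constants are split into copies.

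Consider the following sticky program $P_1$:

```
person(ann) ←
∃Y parent(X,Y) ← person(X)
person(Y) ← parent(X,Y)
∃Z tie(X,Y,Z) ← person(X), person(Y)
warm(X,Y,Z) ∨ cold(X,Y,Z) ← tie(X,Y,Z), parent(X,Y)
```

It creates infinitely many persons and a tie between any two of them, so its instantiation is far from a tree. Yet it makes choices only along the chain of parents. Let $P_2$ be obtained by deleting `parent(X,Y)` from the last rule. Then there is a choice for every pair of persons. We show that this difference accounts for all undecidability in these fragments. Our contributions are as follows.

▶ We define the *support* of a program, and call the program *narrow* if its support has finite treewidth. Thus $P_1$ is narrow and $P_2$ is not.

▶ We prove that answering unions of conjunctive queries is decidable over narrow programs that are weakly-sticky or shy. Recursion between disjunctive and other rules is allowed.

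▶ We prove the converse for each program in these fragments. If it is not narrow, then conjunctive QA is undecidable over the family of its refinements.

▶ We show that narrowness of weakly-sticky and shy programs is decidable.

The closest earlier result is that of Morak (2021), which exhibits particular undecidable programs. Products also make conjunctive queries undecidable for the triguarded fragment (see Kieroński et al. 2026). On the positive side, Bourhis et al. (2016) analyze the guarded disjunctive classes. Baget et al. (2011) and Gottlob et al. (2013) combine tree-like with rewritable disjunction-free rules by limiting their interaction. Feller et al. (2023) derive decidability from countermodels of finite width. These are sufficient conditions.

Our converse is in the spirit of Seese (1991), who derives bounded treewidth from decidability of a monadic second-order theory. His argument selects grid minors by set quantifiers, which conjunctive queries lack. We instead obtain a grid by pumping one proof in two places. The pumping extends the isomorphic-subtree argument of Alviano et al. (2012). That sticky derivations join only boundedly many terms is the idea behind Calì et al. (2010a) and Gogacz and Marcinkowski (2013).

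## 2 The Language and its Fragments

### 2.1 Programs and Queries

A *rule* has the form
$$\exists \bar Y\; h_1\vee\dots\vee h_k \leftarrow b_1,\dots,b_n \qquad (k\ge1,\ n\ge 0).$$
Its atoms are built from constants and variables, and every head variable outside $\bar Y$ occurs in the body. The rule is *disjunctive* if $k\ge2$. A *program* is a finite set of rules, and includes its facts.

A *branch* is a rule with just one of its head atoms kept. We rename the existential variables of different branches apart.

Conjunctive queries (CQs) and their unions (UCQs) are Boolean. We write $P\models q$ if $q$ holds in every model of $P$, finite or infinite. *QA over a class* of programs is the problem of deciding $P\models q$, given a program $P$ in the class and a CQ $q$.

### 2.2 Sticky and Shy Programs

We apply the usual definitions to the set of branches of a program. A *position* is an argument place of a predicate.

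A body variable of a branch is *marked* if it is absent from the head or, inductively, if it occurs in the head at a position where some body has a marked variable. A program is *sticky* if no marked variable occurs twice in a body (Calì et al. 2010a).

For each variable shared by the body and head of a branch, draw arcs from its body positions to its head positions. Also draw *special* arcs from its body positions to the positions of the existential variables. The *rank* of a position is the supremum of the number of special arcs on walks ending there. A program is *weakly-acyclic* if all ranks are finite. It is *weakly-sticky* if every marked variable that occurs twice in a body occurs there at some position of finite rank (Calì et al. 2010b). This class contains the sticky and the weakly-acyclic programs.

A position is *invaded* by an existential variable $Y$ if some head has at that position either $Y$ or, inductively, a variable attacked by $Y$. A body variable is *attacked* by $Y$ if all its body positions are invaded by $Y$. A program is *shy* (Leone et al. 2012; Amendola et al. 2017) if every branch satisfies two conditions:

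1. No attacked variable occurs in two body atoms.
2. Two head variables that occur in different body atoms are not attacked by the same variable.

### 2.3 Refinements

**Definition 1.** A program $P'$ *refines* $P$ if there is a map $\lambda$, from predicates to predicates of the same arity and from constants to constants, such that every rule $r'$ of $P'$ is of one of two kinds:

1. For some $r\in P$, the map $\lambda$ sends the body of $r'$ atom by atom to the body of $r$, and sends each head atom of $r'$ to a head atom of $r$. Moreover, $r$ is disjunctive if $r'$ is.
2. It is a *copy rule* $p(\bar X)\leftarrow p'(\bar X)$, with distinct variables $\bar X$ and $\lambda p=\lambda p'$. ∎

For instance, one may split `parent` into `mother` and `father` and give them different subsets of the original rules. The fragments above are insensitive to such changes.

**Proposition 1.** *The sticky, the weakly-sticky and the shy programs are each closed under refinement.*

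*Proof.* A copy rule has one body atom without repeated variables, and connects only positions with the same image. Every other branch of $P'$ maps to a branch of $P$. By induction on the definitions, marked variables map to marked variables. Likewise, a variable attacked by $Y$ maps to one attacked by the image of $Y$. The rank of a position is at most that of its image. So a violation in $P'$ gives one in $P$. ∎

## 3 The Support of a Program

We use the instantiation of Alviano et al. (2012), with nulls named by Skolem terms. *Ground terms* are built from the constants of $P$ with one function symbol $f_Y$ for each existential variable $Y$. Those that are not constants are *nulls*. Constants have *depth* 0. The depth of a null is one more than the greatest depth of its arguments, or 1 if it has none.

An *event* $e$ consists of a branch and ground terms $\bar t$ for the universal variables of its head. We call $\bar t$ the *arguments* of $e$. The event *creates* the null $f_Y(\bar t)$ for each existential variable $Y$ of that head. Its *atom* is the instantiated head, and $\mathrm{terms}(e)$ is the set of terms at the positions of this atom. Every null has exactly one creator.

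A ground instance of a rule has one *head event* for each branch. The *derivable* events form the least set containing all head events of every instance whose body consists of atoms of derivable events. A set of events is *closed* if it contains the creator of every null that is an argument of one of its members.

A *decomposition* of a set of events is a tree of *bags* of terms with two properties. Each set $\mathrm{terms}(e)$ lies in some bag, and the bags containing any given term are connected. Width and treewidth are defined as usual.

**Definition 2.** A *choice* is a derivable event of a branch of a disjunctive rule. The *support* of $P$ is the least closed set containing all choices. The program is *narrow* if its support has finite treewidth. ∎

**Example 1.** Let $a_0,a_1,\dots$ be `ann` and her ancestors. The support of $P_1$ has a path decomposition with bags $\{a_i,a_{i+1},f_Z(a_i,a_{i+1})\}$. In the support of $P_2$, any two of the $a_i$ occur together, so its treewidth is infinite. ∎

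Let $d$ be the number of positions of $P$ plus one. A term is *shallow* if its depth is at most $d$, and an event is shallow if all its terms are. Let $K$ be the finite set of shallow ground terms. An event that creates a shallow null is shallow.

Induction on derivability gives two facts about the atoms of derivable events:

- A term at a position of finite rank $\rho$ has depth at most $\rho+1$, and so is shallow.
- A null $f_Y(\bar t)$ occurs only at positions invaded by $Y$.

For a closed set $E$ and a set $B$ of terms, define
$$\mathrm{cl}_E(B)=B\cup K\cup\bigcup\mathrm{terms}(e),$$
where $e$ ranges over the events of $E$ that create a member of $B$ or have all their arguments in $B$.

**Lemma 2.** *Applying $\mathrm{cl}_E$ to every bag of a decomposition of $E$ gives a decomposition of $E$. Its width is bounded by a computable function of $P$ and the old width.*

*Proof.* The set $K$ is added to every bag. The set $\mathrm{terms}(e)$ is added to the bags containing all arguments of $e$, and to the bags containing a given null of $e$. Each of these families is a subtree that includes a bag already containing $\mathrm{terms}(e)$. Hence connectedness is preserved. A bag $B$ receives at most one event for each of its nulls, and one for each branch and tuple of arguments from $B$. ∎

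## 4 Thin Proofs

In this section we show that weakly-sticky and shy programs have proofs with very little sharing. Apart from Proposition 1, this is the only use we make of their syntax.

### 4.1 Proofs and Hubs

A *proof* is a finite rooted acyclic graph whose nodes carry atoms over constants and *names*. Each node has a branch and one outgoing arc for each body atom. It also has a substitution that maps the body atoms to the atoms of its children, and the head to its own atom. The existential variables go to distinct names, which are *introduced* at that node. Every name is introduced at exactly one node.

The *arguments* of a node are the images of its universal head variables. Reading names as Skolem terms, from the leaves upwards, gives each name a *value* and each node a derivable event. We apply notions such as "terms" and "shallow" to a node through its event.

Let $C$ be a set of derivable events and $A$ a finite set of nulls. A *proof from $(C,A)$* treats the members of $A$ as constants and may also have *assumption leaves*. Such a leaf carries the atom of an event of $C$, with its nulls outside $A$ replaced injectively by names introduced at the leaf. These names have the replaced nulls as values.

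A node $v$ *reaches* $u$ if there is a path from $v$ to $u$. We write $v\to u$ if an argument of $v$ is introduced at $u$. A *chain* is a sequence of such steps.

Each proof comes with a set of *hubs*, which includes the root and every node with several incoming arcs. Cutting the arcs that enter hubs leaves one *tree* for each hub. The *cone* of $v$ is the subtree of $v$ in its tree. Let $H(v)$ be the set of hubs entered by arcs from the cone of $v$.

A name among the arguments of a node also occurs at a child, and a cone can be entered only at its top. This gives:

> (∗) If a name introduced in the cone of $x$ occurs at a node outside that cone, then it occurs at $x$. If a name occurs at $v$ and is introduced outside the tree of $v$, then it occurs at a hub in $H(v)$.

We sometimes add to $P$ a branch $\mathit{ans}(\bar X)\leftarrow\varphi$, where $\bar X$ lists all variables of a conjunction $\varphi$. It is used only at the root. Let $a\geq 1$ bound all arities, including that of $\mathit{ans}$ when present, and put $w=1+a+|K|$.

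**Definition 3.** A proof is *thin* if it has at most $w$ hubs and, for every node $v$ and every $g\in H(v)$, either $v\to g$ or $g$ is shallow. ∎

Let $E$ be a closed set of derivable events and let $C\subseteq E$. A *derivation* over $(E,C)$ is a finite sequence of distinct events, each of one of two kinds:

- It is *assumed*, meaning that it lies in $C$.
- It lies outside $E$ and is a head event of a chosen instance whose body atoms belong to earlier events, called its *premises*.

The last event is not assumed, and may use the branch for $\mathit{ans}$.

**Lemma 3.** *Let $P$ be weakly-sticky or shy, and let $e$ end a derivation over $(E,C)$. Let $A$ consist of the nulls created in $E$ that lie in $K\cup\mathrm{terms}(e)$. Then $e$ is the root event of a thin proof from $(C,A)$. Apart from assumption leaves, this proof uses only branches of events that are not assumed. Its root carries the members of $A\cap\mathrm{terms}(e)$ unchanged.*

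*Proof.* Discard the events not needed for $e$, and put $R=\mathrm{terms}(e)$. Make a hub for $e$, and one for each event that is not assumed and creates a null in $R\cup K$. There are at most $w$ hubs.

Build the tree of each hub from the top down. At the hub, the positions holding terms of $R$ are *pinned*. At any node, a variable is pinned if it occurs at a pinned head position, and then its body positions are pinned too. For each body atom, consider its premise.

- If the premise is not assumed, and creates a null that is shallow or stands at a pinned position, draw an arc to its hub. That hub exists because pinned positions hold terms of $R$.
- Otherwise make a new child with these pinned positions. It is a leaf if the premise is assumed.

Premises come earlier in the derivation, so the graph is finite and acyclic. Discard unreachable hubs.

Now label the nodes from the bottom up. A hub uses its own nulls as names. Other nodes introduce new names, and assumption leaves keep the members of $A$. We maintain three invariants:

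1. Every label has the original term as its value.
2. A position that is pinned or holds a shallow term is labeled by that term itself.
3. If $P$ is shy, equal terms in one atom have equal labels.

The main point is that all body occurrences of a variable receive the same label. For $\mathit{ans}$ this follows from invariant 2, since all its variables are pinned.

Suppose that $P$ is weakly-sticky. A repeated variable with a shallow value is handled by invariant 2. Any other repeated variable is unmarked and has a null as its value. Such a variable occurs in the head, and every variable that later reads this head position is unmarked, where those of $\mathit{ans}$ count as unmarked. Following the derivation to $e$ shows that the value lies in $R$. So such variables are pinned at hubs and, by induction down each tree, at all nodes. Invariant 2 applies again.

Suppose that $P$ is shy. A variable in two body atoms has a constant as its value. Repetitions inside one atom are handled by invariant 3. Two universal head variables with the same null as value have a common attacker, so they lie in the same body atom. Thus invariant 3 passes to the head.

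Invariant 1 is immediate. Invariant 2 passes from the body to the universal head positions. It holds at existential positions because a premise with a pinned or shallow new null is always represented by its hub. It holds along an arc to a hub because all positions holding terms of $R$ are pinned there. At assumption leaves it holds by the choice of $A$, since $E$ is closed.

Finally, an arc to a hub that is not shallow was drawn because of a pinned null of that hub. This null is an argument of every node from the source of the arc up to the top of its tree. Hence the proof is thin. ∎

In particular, taking $E=C=\emptyset$, every choice has a thin proof without assumptions.

### 4.2 Shortening and Pumping

Two non-hub nodes of the same tree are *alike* if their atoms differ only by a bijective renaming of the names introduced in that tree. By (∗), all their other names occur at hubs. So, for $|A|\le|K|+a$ and at most $w$ hubs, the number of likeness classes in a tree has a computable bound $\kappa$.

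If $u$ and $u'$ are alike, we may replace the cone of $u'$ by a copy of the cone of $u$. We keep its arcs to hubs, rename its top atom to that of $u'$, and use new names for the other names that it introduces. The result is a proof, and no atom outside the cone changes.

**Lemma 4.** *Lemma 3 remains true with "a thin proof with root event $e$" replaced by "a proof with at most $N$ nodes whose root uses the branch of $e$". Here $N$ is computable from $P$ and $\varphi$, and the root still carries the constants and members of $A$ in $e$ at their positions.*

*Proof.* While some node has an alike proper descendant in its cone, replace its cone by that of the descendant, and discard unreachable hubs. The root atom never changes. In the end there are at most $w$ trees, each of height at most $\kappa$ and of bounded branching. ∎

Put $L=\kappa a+d$, with the parameters taken for $P$ alone.

**Definition 4.** Consider a thin proof of a choice, without assumptions. A node is *relevant* if it lies on a chain from the root. It is *deep* if it is relevant, is not a hub, and starts a chain of $L+1$ nodes within its tree. The proof is *split* if it has two deep nodes neither of which reaches the other. ∎

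The events of relevant nodes lie in the support. Conversely, by Lemma 3, every event in the support of a weakly-sticky or shy program belongs to a relevant node of such a proof.

## 5 Decidability Results

Throughout this section, $P$ is weakly-sticky or shy.

### 5.1 Bounding the Treewidth

Without split proofs, the arguments of each event in the support lie near a single earlier event. Put $n=w(L+2)$.

**Lemma 5.** *Suppose that $P$ has no split proof. Let $e$ be in the support, and let $E$ be a closed set containing the creators of its arguments. Then these arguments lie in $\mathrm{cl}_E^{\,n}(B)$, where $B$ is empty or is the set of terms of an event of $E$.*

*Proof.* Take a relevant node $v$ with event $e$. Let $Z$ be the set of nodes that follow $v$ on chains. Their events lie in $E$. The deep nodes of $Z$ are linearly ordered by reachability. If there are any, let $u^*$ be the one that reaches all others, and let $B$ be its set of terms. Otherwise put $B=\emptyset$.

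Let $v'$ be $v$ or a non-deep node of $Z$, and let $z$ be an argument of $v'$ introduced at a deep node $u$. We claim that the value of $z$ lies in $\mathrm{cl}_E^{\,w}(B)$.

Put $x=u^*$ if $u$ is in the tree of $u^*$, and otherwise let $x$ be the hub of the tree of $u$. Then $u^*$ reaches $x$, and $u$ lies in the cone of $x$. By acyclicity, $v$ is outside this cone. If $v'\ne v$ lies inside it, then $v'$ is a hub, since otherwise $v'\to u$ would make it deep. In that case $v'=x$. So $z$ occurs at $x$ in all cases, by (∗).

If $x=u^*$, the claim follows. Otherwise let $g_1,\dots,g_j=x$ be the hubs on a path from $u^*$ to $x$, so that $j\le w$. By thinness, once one of them is shallow, so are all later ones. Hence either $x$ is shallow, or $u^*\to g_1\to\dots\to g_j$. Both cases give the claim.

A chain without deep nodes has at most $L+1$ nodes in each tree, and so at most $w(L+1)$ nodes in all. Induction on the length of such chains puts the terms of every non-deep node of $Z$ in $\mathrm{cl}_E^{\,n}(B)$. Together with the claim, this covers all arguments of $v$. ∎

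Lemma 5 alone lets the width grow with each layer of events. We now show that it needs to grow only boundedly often.

**Theorem 6.** *If $P$ has no split proof, then its support has finite treewidth, with a bound computable from $P$.*

*Proof.* Let $E$ be a closed subset of the support, with a decomposition of finite width. We enlarge $E$ in two steps, each increasing the width by a computable amount.

*Adding layers.* Consider the events of the support outside $E$ whose arguments are constants or are created in $E$. Apply $\mathrm{cl}_E^{\,n}$ to all bags. By Lemma 5, the arguments of each such event $e$ now lie in one bag. Attach $\mathrm{terms}(e)$ there as a new leaf. By Lemma 2, this gives a decomposition of the enlarged set.

The *height* of an event of the support is the number of such layers needed to include it. Thus the events of $E$ have height 0. Let $F$ consist of the events of height at most $L+1$.

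*Adding trees.* For each event $e$ of the support outside $F$, fix a *parent*: a creator of an argument of $e$ of greatest height. Following parents leads to a first event $b(e)$ in $F$, which has height $L+1$. Put
$$B(e)=\mathrm{cl}_F^{\,n}(\mathrm{terms}(b(e))).$$
Call $e$ *good* if, for every event $e'$ on this path before $b(e)$, each argument of $e'$ is a term of its parent or lies in $B(e)$.

Let $\mathrm{next}(E)$ consist of $F$ and the good events. It is closed, since $L\ge d$ puts the creators of the shallow nulls of the support in $F$. To decompose it, apply $\mathrm{cl}_F^{\,n}$ to the bags for $F$. Then give each good event $e$ the bag $\mathrm{terms}(e)\cup B(e)$. Attach it to the bag of its parent or, if the parent is in $F$, to a bag containing $B(e)$. Every term of the new bag is new or lies in the bag to which it is attached.

*Boundedly many rounds suffice.* Put $E_0=\emptyset$ and $E_{j+1}=\mathrm{next}(E_j)$. In a thin proof, number the trees from 0 so that arcs between trees lead to smaller numbers. For a node $v$ in tree $i$, put
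$$\mu(v)=wi+|H(v)|<w^2.$$
If $v$ reaches $u$, then $\mu(u)\le\mu(v)$. Equality requires that they lie in the same tree and that $H(u)=H(v)$.

We show by induction that $E_j$ contains the event of every relevant node with $\mu<j$. It follows that $E_{w^2}$ is the whole support.

Let $v$ be relevant, with event $e$ and $\mu(v)=j$. Take heights and $F$ over $E_j$, and assume $e\notin F$. We consider only nodes on chains from $v$. Those outside the tree of $v$ have height 0. Hence the non-deep nodes inside it, other than $v$, have height at most $L$.

Let $v'$ have height greater than $L+1$. Then $v'\to u$ for some $u$ of height greater than $L$, which must be deep and in the same tree. Among the deep nodes $u$ of this tree with $v'\to u$, one node $u^*$ has all others in its cone, because the proof is not split. By (∗), every argument of $v'$ introduced at one of them occurs at $u^*$. So $u^*$ has greater height than the others, and its event is the parent of the event of $v'$.

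Repeating this from $v$ leads to a node $v_0$ with event $b(e)$. As $b(e)\notin E_j$, we have $\mu(v_0)=j$, and therefore $H(v_0)=H(v)$. By thinness, the terms of all hubs in $H(v)$ lie in $\mathrm{cl}_F(\mathrm{terms}(b(e)))$. By (∗), this set contains the values of all arguments introduced outside the tree. After $L$ further applications of $\mathrm{cl}_F$, it contains the terms of the non-deep nodes below $v$ in the tree.

So each argument of each node on the way from $v$ to $v_0$ is a term of the parent or lies in $B(e)$. Hence $e$ is good. ∎

### 5.2 Answering Queries

We use the following classical result (Courcelle 1990; Seese 1991). Given a monadic second-order (MSO) sentence and a number $k$, it is decidable whether the sentence has a finite model of treewidth at most $k$.

**Theorem 7.** *Given a weakly-sticky or shy program $P$, a bound $k$ on the treewidth of its support, and a UCQ $q$, it is decidable whether $P\models q$.*

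*Proof.* Treat each disjunct of $q$ as an extra rule with no head atoms. Choose $N$ so that Lemma 4 holds for the bodies of all rules, including the extra ones.

Let $\theta$ assign ground terms to the universal head variables of a rule $r$. A set $C$ of events *triggers* $(r,\theta)$ if, for some $A$, there is a proof from $(C,A)$ with these properties:

- It has at most $N$ nodes.
- Its root uses $\mathit{ans}(\bar X)\leftarrow\mathrm{body}(r)$ and carries $\theta(X)$ for each $X$ in the domain of $\theta$.
- Its other nodes are assumption leaves or use non-disjunctive rules of $P$.

Here we do not require the events of $C$ to be derivable. Let $E$ be any closed set of events. Call $C\subseteq E$ *admissible* if, whenever $C$ triggers $(r,\theta)$ and all head events of $(r,\theta)$ lie in $E$, one of them lies in $C$. In particular, an admissible set triggers no disjunct of $q$.

We claim that $P\not\models q$ if and only if every finite closed set of treewidth at most $k$ has an admissible subset.

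(⇒) Take a model of $P$ in which $q$ fails. Interpret the Skolem symbols of each branch so that they give witnesses for its head whenever witnesses exist. Let $C$ consist of the events of $E$ whose atoms are true. In a triggering proof, the atoms of the events below the root are true, by induction. So the body of $r$ has a true instance extending $\theta$. Hence $r\in P$, and one of its head events is true.

(⇐) Let $S$ be the support. Admissibility in $S$ is a set of propositional clauses, with one variable for each event. Any finitely many of these clauses are admissibility conditions of a finite closed subset of $S$. By compactness, there is an admissible $C\subseteq S$.

Let $M$ be the closure of $C$ under the non-disjunctive rules. All its events are derivable. Suppose that this closure adds an event of $S\setminus C$, and take the first one added. Its body has a derivation over $(S,C)$, and its arguments are constants or are created in $S$. By Lemma 4, $C$ triggers it, contradicting admissibility. Hence $M\cap S=C$.

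Now take a match, in the atoms of $M$, of the body of a disjunctive or extra rule. Its head events are choices, so they lie in $S$. By Lemma 4 again, $C$ triggers this instance. So the rule is not an extra one, and one of its head events lies in $C$. The atoms of $M$ therefore form a model of $P$ in which $q$ fails. This proves the claim.

Represent a finite closed set by the incidence structure of its events and terms, with labels for branches, positions and constants. This raises the treewidth by at most one. The direction (⇒) holds for every treewidth, so we may test all such structures of treewidth at most $k+1$.

These structures are MSO-definable. Each event must fit the head of its branch, and each null must have exactly one creator. Events with the same branch and arguments must coincide, and the subterm relation must be acyclic. Triggering concerns at most $N$ events and finitely many proof patterns, so it is effectively first-order. Hence "there is no admissible subset" is an MSO sentence, and the cited result applies. ∎

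## 6 Undecidability and the Dichotomy

### 6.1 From a Split Proof to a Grid

Let $\pi$ be a split proof. Each of its two deep nodes lies on a chain from the root that continues through $L+1$ nodes of one tree. Each of these nodes introduces the name by which the chain arrives at it. Since $L\ge\kappa a$, two of them are alike and have these names at the same position.

We thus have, for $\iota=1,2$, a chain
$$\text{root}\to\dots\to u_\iota\to\dots\to u'_\iota ,$$
where $u_\iota$ and $u'_\iota$ are alike, and the chain arrives at them by names $z_\iota$ and $z'_\iota$ at the same position. Neither of $u_1,u_2$ reaches the other, because cones are entered only at their tops.

To *pump* at $u_1$, replace the cone of $u'_1$ by a copy of the cone of $u_1$. To pump $i+1$ times, use instead a copy of the cone obtained by pumping $i$ times. Let $\pi_{ij}$ be the proof obtained by pumping $i$ times at $u_1$ and $j$ times at $u_2$.

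In $\pi_{ij}$, the value $t_i$ of $z_1$ depends only on $i$, and the value $s_j$ of $z_2$ depends only on $j$. The chain from $u_1$ to $u_1'$ makes $t_i$ a proper subterm of $t_{i+1}$, and similarly for $s_j$. The chains from the root to $u_1$ and $u_2$ are unchanged.

**Lemma 8.** *If some refinement of $P$ has a split proof, then $P$ is not narrow.*

*Proof.* The map $\lambda$ extends to terms and events, with copy steps omitted. It preserves depth, derivability and choices. So the root event of $\pi_{ij}$ maps to a choice $e_{ij}$ of $P$.Let $S$ be the support of $P$, and let $\ell$ bound the lengths of the two chains. Both $\lambda t_i$ and $\lambda s_j$ lie in $\mathrm{cl}_S^{\,\ell}(\mathrm{terms}(e_{ij}))$. If $P$ were narrow, Lemma 2 would give a decomposition of finite width in which every $\lambda t_i$ shares a bag with every $\lambda s_j$. Both sequences have increasing depths. This would bound the treewidth of arbitrarily large complete bipartite graphs, which is impossible. ∎

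The next reduction lets one CQ test many clauses, using a device related to the 2+2-SAT reduction of Schaerf (1993).

**Theorem 9.** *If $P$ has a split proof, then QA over the refinements of $P$ is undecidable.*

*Proof.* It is undecidable whether a finite set of Wang tiles tiles the plane or, equivalently, $\mathbb N^2$ (Berger 1966). Given $k$ tiles, take a Boolean variable for each tile $\nu<k$ and each point. Tiling is expressed by clauses $\gamma_0,\dots,\gamma_{l-1}$, imposed at every point. They say that some tile is present and that neighboring tiles match. Each literal has a tile $\nu$, an offset $(\delta_1,\delta_2)\in\{0,1\}^2$ and a sign. Put $m=kl$.

*The program.* Call a node of $\pi$ *upper* if it reaches $u'_1$ and differs from it. Each node $v$ gets its own copy $p_v$ of its predicate. An upper node also gets copies $p_v^c$, for $c\in\mathbb Z_m$. Let $x^c$ and $y$ be further copies of the predicates of $u_1$ and $u_2$, respectively.

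- A node $v$ that is not upper contributes its branch, with head predicate $p_v$. It reads each child $u$ through $p_u$, except that it reads $u'_2$ through $y$.
- An upper node $v$ contributes its branch once for each $c$, with head predicate $p_v^c$. It reads upper children $u$ through $p_u^c$, reads $u'_1$ through $x^c$, and reads other children $u$ through $p_u$.

Add the copy rules
$$x^0\leftarrow p_{u'_1},\qquad x^{c+1}\leftarrow p^c_{u_1},\qquad y\leftarrow p_{u'_2},\qquad y\leftarrow p_{u_2},\qquad p_v\leftarrow p_v^c,$$
where $v$ ranges over the upper nodes other than the root.

Finally, change the heads of the root rules, using three copies *true*, *false* and *start* of the root predicate. The body for residue $c\in\{0,\dots,m-1\}$ implies:

- *true* ∨ *false*, if $c<k$;
- both *true* and *false*, by two rules, if $c\ge k$;
- in addition *start*, if $k$ divides $c$.

The root branch comes from a disjunctive rule, so this program $P'$ refines $P$.

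*Coordinates.* Let $M$ be the least Skolem model of the rules other than the root rules. A node with no nonempty path to $u'_1$ or $u'_2$ has exactly one atom in $M$. This applies to $u_1'$, and to all side children on the path from $u_1$ to $u'_1$. So each atom over some $x^c$ yields at most one atom over $p_{u_1}^c$.

The atoms for $u_1$ therefore form a single sequence, whose $i$th member has residue $i \bmod m$. The sequence is infinite, since the pumped proofs become proofs for $P'$ once copy steps are inserted. Write $t_i$ again for the term at the position of $z_1$ in its $i$th member. Define $s_j$ in the same way for $u_2$.

Every $p_v$-atom of $M$ displays the arguments of the nulls at its existential positions. Hence one such atom defines the partial function from one of these nulls to a specified argument. Composing these functions along our chains gives CQ-definable partial functions:

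- $\omega_\iota$, which follows the chain from an argument of the root to $z_\iota$;
- $\sigma_\iota$, which follows the chain from $z_\iota$ to $z'_\iota$.

Thus $\sigma_1(t_{i+1})=t_i$ and $\sigma_2(s_{j+1})=s_j$, and each $\sigma_\iota$ returns only proper subterms.

A *cell* is the tuple $\bar u$ of head arguments of a match in $M$ of a root body, say for residue $c$. Each name on the chains is passed upwards by the rules on a path of $\pi$. Tracing these paths downwards gives $\omega_1(\bar u)=t_i$ and $\omega_2(\bar u)=s_j$, for some $i\equiv c\pmod m$ and some $j$. Call $(i,j)$ the *coordinates* of the cell. By $\pi_{ij}$, every pair of coordinates occurs.

For fixed $\alpha,\beta\ge0$, a cell $\bar u'$ lies at offset $(\alpha,\beta)$ from a cell $\bar u$ exactly when
$$\sigma_1^{\alpha}(\omega_1(\bar u'))=\omega_1(\bar u)\quad\text{and}\quad\sigma_2^{\beta}(\omega_2(\bar u'))=\omega_2(\bar u).$$
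This is a conjunctive condition.

*The query.* The CQ $q$ asks for a *start* cell. For each $h<l$ and each literal of $\gamma_h$, it also asks for a cell at offset
$$(m-hk+\nu+\delta_1m,\ \delta_2)$$
that carries the truth value falsifying the literal.

Let the coordinates $((I+1)m+\nu,\,J)$ represent the variable for tile $\nu$ at point $(I,J)$. A *start* cell has coordinates $(Im+h_0k,\,J)$ with $h_0<l$. The cells requested for $h=h_0$ represent exactly the literals of $\gamma_{h_0}$ at $(I,J)$. The cells requested for $h\ne h_0$ have residues at least $k$, so they carry both truth values.

Suppose that the clauses have a satisfying assignment. Extend $M$ by the forced root atoms. Give each cell of residue less than $k$ the one value prescribed by its coordinates, or an arbitrary value if $i<k$. No body reads these atoms, so this is a model of $P'$. A match of $q$ would exhibit a false clause, so $q$ fails.

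Suppose that the clauses are unsatisfiable. Any model of $P'$ contains a homomorphic image of $M$. Select one cell for each pair of coordinates. Make a variable true if the image of its cell carries *true*. Otherwise that image carries *false*, and we make the variable false. Some clause is false, and this gives a match of $q$.

Thus $P'\models q$ if and only if there is no tiling. ∎

### 6.2 The Dichotomy

We can now establish the main result.

**Theorem 10.** *For a weakly-sticky or shy program $P$, the following are equivalent:*

1. *$P$ is narrow.*
2. *$P$ has no split proof.*
3. *UCQ answering over the refinements of $P$ is decidable.*
4. *CQ answering over the refinements of $P$ is decidable.*

*It is decidable whether such a program satisfies these conditions. One algorithm answers UCQs over all such programs that do.*

*Proof.* Theorem 6 and Lemma 8 show that conditions 1 and 2 are equivalent. Theorems 6 and 7 then give the common algorithm.

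If $P$ is narrow, no refinement of $P$ has a split proof, by Lemma 8. By Proposition 1, the algorithm applies to every refinement. So 1 implies 3, and 3 clearly implies 4. By Theorem 9, 4 implies 2.

It remains to decide condition 2. Represent a proof by the incidence structure of its nodes, names and constants. In a thin proof, delete the constants, the hubs, and the names occurring at hubs. These are boundedly many elements. What remains is a forest of nodes, each with at most $a$ names, in which each name occurs along a path. So thin proofs have computably bounded treewidth. Being a split thin proof of a choice is MSO-definable, and the result cited in Section 5.2 applies. ∎

**Corollary 11.** *Within each of the sticky, weakly-sticky and shy fragments, the narrow programs form the largest subclass that is closed under refinement and has decidable QA.*

*Proof.* Closure under refinement follows from Proposition 1, Lemma 8 and Theorem 6. Decidability and maximality follow from Theorem 10. ∎

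The criterion also applies to an ontology whose database is not known in advance.

**Corollary 12.** *For a weakly-sticky or shy program $P$, it is decidable whether $P\cup D$ is narrow for every database $D$ over its predicates.*

*Proof.* Let $D^*$ contain all facts over the constants of $P$ and one new constant. Every $P\cup D$ refines $P\cup D^*$, by sending all other constants to the new one. So it suffices to test $P\cup D^*$. ∎

### 6.3 Discussion

Table 1 summarizes the outcome. The entries for disjunction-free programs are known (Calì et al. 2010a; 2010b; Leone et al. 2012). The others follow from Theorem 10.

**Table 1.** Decidability of conjunctive QA.

| Fragment | No disjunction | Narrow programs | Refinements of any non-narrow program |
|---|---|---|---|
| Sticky | decidable | decidable | undecidable |
| Weakly-sticky | decidable | decidable | undecidable |
| Shy | decidable | decidable | undecidable |

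The last column is not vacuous. The program $P_2$ is sticky and not narrow. It becomes shy, and remains non-narrow, if the second argument of `tie` ranges over a second chain generated by its own rules. In particular, conjunctive QA over shy Datalog$^{\exists,\vee}$ programs is undecidable.

Narrowness covers several cases that were decidable for different reasons. Disjunction-free programs have empty support. Disjunctive Datalog and weakly-acyclic programs have finite support. Linear programs are shy and narrow, because the arguments of each event occur together in one earlier event. The program $P_1$ belongs to none of these cases and is not weakly-guarded.

The negative half of Theorem 10 concerns the family of refinements, and cannot be asserted of the single program. If we add the facts `parent(ann,ann)`, `tie(ann,ann,ann)` and `warm(ann,ann,ann)` to $P_2$, then its facts already form a model. QA for that one program is trivial, although it is not narrow.

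Two questions remain open. Our procedure goes through MSO satisfiability, and we have not determined the data or combined complexity of QA over narrow programs. We have also not characterized decidability under refinement outside the weakly-sticky and shy fragments, where proofs may require unbounded sharing.
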